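# Limits of the Optimality Certificate for Dynamic Spectrum Management Under Per-User Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic Spectrum Management (DSM) chooses the transmit spectra in a multi-carrier interference channel so as to maximize a weighted sum of rates, with interference treated as noise. Tsiaflakis, Tan, Yi, Chiang and Moonen gave a matrix condition under which this can be done in polynomial time, once the power budgets of the users are pooled. This paper determines, up to constant factors, what the same condition gives when every user keeps its own budget. The number of users, the weights and the budgets are arbitrary. A polynomial time algorithm always obtains 1/5 of the optimum, while for asynchronous transmission any fixed fraction above 1/2 is NP-hard to obtain. To reach a fraction 1 − ε in polynomial time, Θ(log(1/ε)) dB of extra power is sufficient and, for asynchronous transmission, necessary unless P = NP. For synchronous transmission the problem is APX-hard with four tones and strongly NP-hard with one.**

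## I. Introduction

Digital Subscriber Lines (DSL) that share a cable disturb each other through crosstalk. Dynamic Spectrum Management (DSM) limits the damage by shaping the transmit spectrum of each modem. Since every modem has its own power budget, the basic design problem is to maximize a weighted sum of rates under one power constraint per user.

This problem is nonconvex. Optimal Spectrum Balancing [2] takes time exponential in the number of users, and the duality gap estimates of [3], [4], [5] concern a fixed number of users and many tones. Several formulations are NP-hard [4], [6]. On unrestricted channels a single tone already encodes maximum independent set [4], which has no constant-factor approximation unless P = NP [10].

Tsiaflakis, Tan, Yi, Chiang and Moonen [1] found a tractable case. They replaced the budgets by their sum and showed that the pooled problem is a geometric program whenever one explicit matrix is nonnegative. Their certificate covers synchronous and asynchronous transmission and any finite number of tones. Later work treats several power constraints through convex relaxation and global search [7], or through conditions that make the rate region convex [8], [9]. These results do not say what the single condition of [1] implies for the per-user problem.

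In this paper we answer that question up to constant factors. The certificate does not extend to exact optimality, even on one tone. For asynchronous transmission it is NP-hard to guarantee any fixed fraction above 1/2. The certificate nevertheless guarantees 1/5 of the optimum in polynomial time, and almost all of it with a bounded amount of extra power. Neither guarantee depends on the number of users or tones. We know of no earlier constant-factor guarantee or hardness result for the per-user problem under this condition.

The main lower bound encodes Label Cover as a monotone AND-OR-AND formula, in the spirit of [12]. The algorithm solves a linear program (LP) whose constraints are of the stochastic dominance type studied in [13]. It then rounds all links with one common threshold, a familiar device for cut and labeling problems [14]. Our contribution here is a threshold rule that controls power and interference at the same time.

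Matrices and vectors are set in boldface, and $\succeq$ compares them entry by entry. We write $\mathbf I$ for the identity matrix, $\mathbf 1$ for the all-ones vector and $\mathbb E$ for expectation. Rates are in nats.

## II. System Model

There are $N$ users and $K$ tones. A *link* is a pair of a user and a tone, so there are $L=NK$ links. Link $l$ has transmit power $s_l$, and its weight $w_l\ge0$ is that of its user. The rate of link $l$ and the weighted sum rate are

$$r_l(\mathbf s)=\ln\Big(1+\frac{s_l}{(\mathbf{Fs}+\mathbf v)_l}\Big),\qquad R(\mathbf s)=\sum_l w_l\,r_l(\mathbf s).\tag{1}$$

Here $F_{lj}\ge0$ is the crosstalk gain from link $j$ into link $l$, and $v_l>0$ is the noise power. Both are multiplied by the SNR gap and divided by the direct gain of link $l$.

As in [1], three cases are distinguished. In the *general* case the only restriction is $F_{ll}=0$. In the *asynchronous* case, links of the same user do not interfere. In the *synchronous* case, only links on the same tone interfere. All data are rational and given in binary.

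## III. Spectrum Management Problems

With a budget $P^n$ for user $n$, the per-user problem is

$$R^*=\max_{\mathbf s\succeq\mathbf 0}\ R(\mathbf s)\quad\text{s.t.}\quad\sum_{l\text{ of user }n}s_l\le P^n\quad\forall n.\tag{2}$$

We write $R^*(\tau)$ for the optimum when all budgets are multiplied by $\tau$. The pooled problem has the single constraint $\mathbf 1^T\mathbf s\le P$, where $P=\sum_nP^n$. Put $\mathbf G=\mathbf F+\mathbf v\mathbf 1^T/P$ and $\mathbf B=\mathbf I+\mathbf G$. By [1, Theorem 1], the pooled problem is solvable in polynomial time if

$$\mathbf B\text{ is nonsingular and }\ \mathbf C\triangleq\mathbf I-\mathbf B^{-1}\succeq\mathbf 0.\tag{3}$$

The pooled optimum can exceed $R^*$ by a factor approaching $N$. This happens already with no crosstalk, equal budgets, large noise and one dominant weight.

We need the following consequences of (3). The first is a path product inequality of the kind known for inverse M-matrices [15].

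*Lemma 1:* Assume (3) and let $\mathbf u=\mathbf v-\mathbf{Cv}$.

(a) $G_{lj}G_{ji}\le B_{jj}G_{li}$ for all $l,j,i$.

(b) $\mathbf u\succeq\mathbf 0$, $\ \mathbf G^2\preceq\operatorname{tr}(\mathbf B)\,\mathbf G$ and $\mathbf{Gv}\preceq\operatorname{tr}(\mathbf B)\,\mathbf v$.

(c) If $\mathbf D$ is diagonal with entries in $(0,1]$, then $\mathbf I+\mathbf{DG}$ also satisfies (3).

*Proof:* Iterating $\mathbf B=\mathbf I+\mathbf{CB}$ shows that $\sum_{i\ge0}\mathbf C^i$ converges, and its sum is then $\mathbf B$. So $G_{lj}$ is the total $\mathbf C$-weight of the walks of positive length from $l$ to $j$. Let $a$ be the weight of those with no interior visit to $j$. Then $G_{lj}=aB_{jj}$. Also $aG_{ji}$ is the weight of the walks from $l$ to $i$ with an interior visit to $j$, which is at most $G_{li}$. This gives (a).

Since $v_j\le PG_{jl}$ and $\mathbf G=\mathbf C+\mathbf{CG}$, we have $(\mathbf{Cv})_l\le P(\mathbf{CG})_{ll}\le PG_{ll}=v_l$. By (a), $G_{lj}v_j\le PG_{lj}G_{jl}\le B_{jj}v_l$. Summing this inequality and (a) over $j$ completes (b).

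Finally, $\mathbf I-(\mathbf I+\mathbf{DG})^{-1}=\mathbf{DC}\sum_{i\ge0}((\mathbf I-\mathbf D)\mathbf C)^i\succeq\mathbf 0$, which is (c). ■

One might try to certify (2) by imposing (3) once per user $n$, with $\mathbf 1/P$ replaced by the indicator of that user's links divided by $P^n$. In model (1) this excludes all crosstalk between users. Indeed, (a) uses only $\mathbf G,\mathbf C\succeq\mathbf 0$. If link $j$ belongs to user $n$ and link $l$ does not, the new matrix has $G_{ll}=0<G_{lj}$, so (a) forces $F_{jl}=0$.

## IV. Lower Bounds for Per-User Spectrum Management

### A. Two-layer channels

If $\mathbf F^2=\mathbf 0$ and $\mathbf{Fv}\preceq\mathbf v$, the Sherman–Morrison formula gives

$$\mathbf C=\mathbf F+\frac{(\mathbf v-\mathbf{Fv})(\mathbf 1^T-\mathbf 1^T\mathbf F)}{P+\mathbf 1^T(\mathbf v-\mathbf{Fv})}.\tag{4}$$

If in addition the column sums of $\mathbf F$ are at most 1, then (3) holds for every $P>0$. Such channels can express the following combinatorial problem.

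*Definition 1:* A *blocking system* consists of jammers and listeners. Jammer $j$ has a tone and a rational weight $\omega_j\ge0$. Each listener has *slots* on distinct tones, and each slot is *blocked* by a given set of jammers. For a set $T$ of jammers, $\omega(T)$ is its total weight, and $\phi(T)$ is the fraction of listeners having a slot that no member of $T$ blocks.

*Lemma 2:* Fix a rational $\tau\ge1$, a number $\varepsilon>0$ and a bound on $\sum_j\omega_j$. From a blocking system one can construct in polynomial time an asynchronous instance of (2), on the same tones, that satisfies (3) for every $P>0$ and has

$$R^*\ge\max_T\,[\omega(T)+\phi(T)]-\varepsilon,\qquad R^*(\tau)\le\max_T\,[\omega(T)+\tau\phi(T)]+\varepsilon.\tag{5}$$

The instance is synchronous if every slot lies on the same tone as all its blockers.

*Proof:* The users are the jammers and the $V$ listeners. Let $\nu$ be a large constant integer, $S=(1+L\nu)^\nu$ and $M=\lceil\ln S\rceil\ge\nu$. Each listener has budget 1 and weight $\nu/V$. Jammer $j$ has budget $\nu S$ and weight $\omega_j/M$.

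The slots, and the link of each jammer on its own tone, have noise $\nu$. All other links get a noise so large that together they contribute at most $1/\nu$, even with the enlarged budgets. The gain from a jammer's link into each slot it blocks is $1/L$, and there is no other crosstalk. Then (4) gives (3) for every $P$.

Given $T$, let its members transmit at full power and silence the other jammers. Let each listener with an unblocked slot spend its budget there. Since $\ln(1+S)/M$ and $\nu\ln(1+1/\nu)$ are both at least $1-1/\nu$, the first bound follows.

Conversely, take any powers within $\tau$ times the budgets. Let $T$ contain the jammers that put at least $L\nu^2$ on their own tone. On that tone, a jammer in $T$ contributes at most $\omega_j(1+\ln(1+\tau)/\nu)$, and any other jammer at most $\omega_j/\nu$. A slot blocked by $T$ receives interference at least $\nu^2$. Using $\ln(1+z)\le z$, the blocked slots contribute at most $\tau/\nu$ in total, and the unblocked slots at most $\tau\phi(T)$. Taking $\nu$ large gives the second bound. ■

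### B. Asynchronous transmission

An instance of Label Cover is a bipartite graph with a map $\pi_e:\{1,\dots,Q\}\to\{1,\dots,Q\}$ on each edge. A labeling $(a_i)$ of the vertices satisfies $e=(i,i')$ if $\pi_e(a_i)=a_{i'}$. By [10], [11], for every $\delta>0$ there is a $Q\ge1/\delta$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\delta$.

*Theorem 1:* Fix a rational $\tau\ge1$ and $\varepsilon>0$. There is a constant $K$ such that, for asynchronous channels with $K$ tones that satisfy (3) for every $P>0$, it is NP-hard to distinguish

$$R^*\ge\tau+1-\varepsilon\qquad\text{from}\qquad R^*(\tau)\le\tau+\varepsilon.$$

Hence, unless P = NP, no polynomial time algorithm that uses at most $\tau$ times each budget guarantees a fixed fraction of $R^*$ above $\tau/(\tau+1)$. For $\tau=1$ this bound is $1/2$.

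*Proof:* Let $\xi>0$ be small. Take Label Cover with $\delta=\xi^7$, and put $K=Q$ and $t=\lceil\xi Q\rceil\le2\xi Q$. Let $m$ be the distribution of a vertex-label pair formed from a uniform endpoint of a uniform edge and an independent uniform label.

The listeners are the edges. For each label $a$, edge $e=(i,i')$ has a slot on tone $a$, associated with the pairs $(i,a)$ and $(i',\pi_e(a))$. The jammers are all $t$-tuples of pairs, placed on tone 1. The weight of a tuple is $\tau$ times its probability under $t$ independent draws from $m$. A tuple blocks a slot if it contains one of the slot's two pairs. Since $t$ is constant, this system has polynomial size.

Suppose a labeling satisfies all edges. Let $T$ consist of the tuples that avoid its pairs. Then $\phi(T)=1$ and $\omega(T)=\tau(1-1/Q)^t\ge\tau(1-2\xi)$.

Suppose instead that no labeling satisfies more than a fraction $\delta$. Take any $T$, and let $O$ be the set of pairs that occur in no tuple of $T$. A slot is unblocked exactly when both its pairs lie in $O$. Regard $O$ as a list of labels at each vertex. The mean list size at a random endpoint of a random edge is $\ell=Q\,m(O)$, and

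$$\omega(T)\le\tau(1-m(O))^t\le\tau e^{-\xi\ell}.$$

If $\ell\ge\xi^{-2}$, this gives $\omega(T)\le\tau\xi$.

If $\ell<\xi^{-2}$, then by Markov's inequality at most a fraction $2\xi$ of the edges have an endpoint whose list is longer than $\xi^{-3}$. Label each vertex at random from its list, or arbitrarily if the list is empty. Every remaining edge with an unblocked slot is satisfied with probability at least $\xi^6$. Hence $\phi(T)\le2\xi+\delta\xi^{-6}=3\xi$.

In both cases $\omega(T)+\tau\phi(T)\le\tau(1+3\xi)$. Lemma 2 with accuracy $\varepsilon/2$ and a sufficiently small $\xi$ completes the proof. ■

On the channels of Lemma 2 the constant $1/2$ is exact. Silencing either the jammers or the listeners removes all crosstalk, and the better of the two water-filling solutions obtains at least $R^*/2$.

### C. Synchronous transmission

Below, $\alpha$ is the independence number of a graph, and $e(T)$ is the number of edges inside a vertex set $T$.

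*Theorem 2:* Consider (2) on synchronous channels that satisfy (3).

(a) For $K=4$, there is a constant $c>0$ such that approximating $R^*$ within a factor $1-c$ is NP-hard.

(b) For $K=1$, approximating $R^*$ within a factor $1-N^{-6}$ is NP-hard, even for data with polynomially bounded numerators and denominators.

*Proof:* (a) On cubic graphs it is NP-hard to approximate $\alpha$ within some constant factor [16]. Color such a graph properly with four colors, and let $E$ be its edge set. Each vertex becomes a jammer of weight $1/|E|$ on the tone given by its color. Each edge becomes a listener with one slot on the tone of each endpoint, blocked by that endpoint alone. Then

$$\max_T\,[\omega(T)+\phi(T)]=1+\max_T\frac{|T|-e(T)}{|E|}=1+\frac{\alpha}{|E|}.$$

Since $\alpha\ge|E|/6$, Lemma 2 with $\tau=1$ proves (a).

(b) Take any graph with a large number $n$ of vertices, and put $\eta=n^{-4}$. Each vertex gives a user $a$ with budget 26 and weight $1+\eta$, and a user $a'$ with budget $28/11$ and weight 3. Let $\mathbf v=\mathbf 1$. The nonzero gains are $F_{a'a}=1/2$, and $F_{ab}=\eta$ for adjacent vertices $a,b$.

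If $\eta$ is replaced by 0, then (4) shows that every entry of $\mathbf C$ is at least $1/(124n)$, and Lemma 1(b) gives $\|\mathbf B^{-1}\|_\infty\le2$. Restoring $\eta$ changes $\mathbf B$ by at most $\eta n$ in this norm, and hence $\mathbf B^{-1}$ by at most $8\eta n$. So (3) holds.

The users $a'$ disturb nobody and transmit at full power. Expanding in $\eta$ gives

$$R=\sum_a g(s_a)+\eta\,q(\mathbf s)+O(\eta^2n^3),$$

where

$$g(s)=\ln(1+s)+3\ln\frac{11s+78}{11(s+2)},\qquad q(\mathbf s)=\sum_a\Big[\ln(1+s_a)-\frac{s_a}{1+s_a}\sum_{b\sim a}s_b\Big].$$

We have $g(0)=g(26)=3\ln(39/11)$, and $g'$ has the sign of $11s^2-68s-12$. Thus $g$ first decreases and then increases, with $g'(0)<0<g'(26)$. It follows that $g(s)\le g(0)-c'\min(s,26-s)$ on $[0,26]$ for a constant $c'>0$.

The partial derivatives of $q$ are $O(n)$. So for large $n$, moving each $s_a$ to the nearer endpoint does not decrease $\sum_ag(s_a)+\eta q$. If $T$ is the set of users at power 26, then $q=|T|\ln27-(2\cdot26^2/27)\,e(T)$, whose maximum is $\alpha\ln27$. Therefore

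$$R^*=n\,g(0)+\eta\,\big(\alpha\ln27+O(1/n)\big),$$

and relative accuracy $(2n)^{-6}$ determines $\alpha$. ■

## V. Approximation Guarantee for Polynomial Time Spectrum Management

### A. Relaxation and rounding

Assume (3) throughout this section. Let $\mathbf s$ be feasible for (2), let $\mathbf x=\mathbf{Fs}+\mathbf v$ be its interference plus noise, and put $\sigma=1-\mathbf 1^T\mathbf s/P\ge0$. Since $(\mathbf I-\mathbf C)\mathbf G=\mathbf C$,

$$\mathbf x=\mathbf{Gs}+\sigma\mathbf v,\qquad(\mathbf I-\mathbf C)\mathbf x=\mathbf{Cs}+\sigma\mathbf u\succeq\mathbf{Cs}.\tag{6}$$

Thus $\mathbf x\succeq\mathbf v$ and $\mathbf x\succeq\mathbf{Cy}$, where $\mathbf y=\mathbf x+\mathbf s$. The received powers $\mathbf y$ are also the variables used in [1].

We relax the problem by making each pair $(x_l,s_l)$ a bounded random variable with $x_l\ge v_l$ and $s_l\ge0$. No joint distribution across links is required. With $y_l=x_l+s_l$, the links are coupled only through

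$$\mathbb E\min\{x_l,(\mathbf{Ct})_l\}\ \ge\ \sum_jC_{lj}\,\mathbb E\min\{y_j,t_j\}\qquad\forall l,\ \forall\,\mathbf t\succeq\mathbf 0.\tag{7}$$

To recover transmit powers, fix $\beta\in[1/2,1)$ and $d>0$, and set

$$b=\frac{1+(1-\beta)d}{(1-\beta)(1+d)},\qquad\tau_0=\frac{b\,\beta}{(1-\beta)\,d}.$$

For a bounded random variable $Z\ge1$, define

$$f_Z(\lambda)=\mathbb E\min\{Z/\lambda,1\}+d\,\lambda^{\beta-1},\qquad\lambda>0.$$

This function is continuous and strictly decreasing, equals $1+d$ at $\lambda=1$, and tends to 0. So for each threshold $\theta\in(0,1+d]$ there are unique numbers $1\le\lambda_l\le\mu_l$ with

$$f_{x_l/v_l}(\lambda_l)=f_{y_l/v_l}(\mu_l)=\theta.\tag{8}$$

The rounded powers are

$$\hat s_l(\theta)=b\,v_l\,(\mu_l^\beta-\lambda_l^\beta).\tag{9}$$

The term $d\lambda^{\beta-1}$ is what keeps these powers bounded for every threshold.

*Lemma 3:* Assume (3) and (7). For every link $l$,

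(a) $\hat s_l(\theta)\le\tau_0\,\mathbb Es_l$ for every $\theta$;

(b) $r_l(\hat{\mathbf s}(\theta))\ge\beta\ln(\mu_l/\lambda_l)$ for every $\theta$;

(c) the mean of $\beta\ln(\mu_l/\lambda_l)$ over uniform $\theta\in(0,1+d]$ equals $\frac{\beta}{1+d}\,\mathbb E\ln(1+s_l/x_l)$.

*Proof:* We write $\lambda=\lambda_l$ and $\mu=\mu_l$, and use the tangent inequality

$$z^\beta\le(1-\beta)\lambda^\beta+\beta\lambda^{\beta-1}z,\qquad z\ge0.\tag{10}$$

(a) By (8) and $\lambda\le\mu$,

$$d\,(\lambda^{\beta-1}-\mu^{\beta-1})=\mathbb E\min\Big\{\frac{y_l}{v_l\mu},1\Big\}-\mathbb E\min\Big\{\frac{x_l}{v_l\lambda},1\Big\}\le\frac{\mathbb Es_l}{v_l\,\mu}.$$

By (10), $\mu\lambda^{\beta-1}-\mu^\beta\ge\frac{1-\beta}{\beta}(\mu^\beta-\lambda^\beta)$. These two inequalities give (a).

(b) Put $c_j=C_{lj}v_j/v_l$ and $c_0=1-\sum_{j=1}^Lc_j=u_l/v_l$, which is nonnegative by Lemma 1(b). Define

$$t=\sum_jc_j\mu_j,\qquad\Delta=\lambda^\beta-\sum_jc_j\mu_j^\beta,\qquad\psi(z)=\mathbb E\min\{x_l/v_l,z\}.$$

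We will show that $b\Delta\ge c_0$. Applying (7) with $t_j=v_j\mu_j$, and then (8), gives

$$\psi(t)\ge\theta t-d\sum_jc_j\mu_j^\beta.\tag{11}$$

Concavity gives $\sum_jc_j\mu_j^\beta\le t^\beta$. So either $t=0$ or $f_{x_l/v_l}(t)\ge\theta$, and in both cases $t\le\lambda$. Then $\psi(t)\le\psi(\lambda)=\theta\lambda-d\lambda^\beta$, and (11) yields

$$\theta(\lambda-t)\ge d\Delta.\tag{12}$$

Applying (10) to each $\mu_j$ gives

$$\Delta\ge(1-\beta)c_0\lambda^\beta+\beta\lambda^{\beta-1}(\lambda-t)\ge0.\tag{13}$$

Let $\zeta=d\lambda^{\beta-1}\le d$. By (8), $\theta\le1+\zeta$. So by (12) the term $\beta\lambda^{\beta-1}(\lambda-t)$ in (13) is at least $\beta\zeta\Delta/(1+\zeta)$. Solving for $\Delta$,

$$\Delta\ge(1-\beta)c_0\,\frac{\lambda^\beta+d\lambda^{2\beta-1}}{1+(1-\beta)\zeta}\ge(1-\beta)c_0\,\frac{1+d}{1+(1-\beta)d}=\frac{c_0}{b}.$$

The second inequality uses $\lambda\ge1$ and $\beta\ge1/2$.

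With $\hat x_l=b\,v_l\lambda_l^\beta$, we have shown that $(\mathbf I-\mathbf C)\hat{\mathbf x}\succeq\mathbf u+\mathbf C\hat{\mathbf s}$. Multiplying by $\mathbf B\succeq\mathbf 0$ gives

$$\hat{\mathbf x}\succeq\mathbf v+\mathbf G\hat{\mathbf s}\succeq\mathbf v+\mathbf F\hat{\mathbf s}.$$

Hence $r_l(\hat{\mathbf s})\ge\ln(1+\hat s_l/\hat x_l)=\beta\ln(\mu_l/\lambda_l)$.

(c) By Fubini's theorem,

$$\int_0^{1+d}\ln f_Z^{-1}(\theta)\,\mathrm d\theta=\int_1^\infty f_Z(z)\,\frac{\mathrm dz}{z}=\mathbb E\ln Z+1+\frac d{1-\beta}.$$

Subtract the identity for $Z=x_l/v_l$ from the identity for $Z=y_l/v_l$. ■

### B. A linear program of polynomial size

Let $1/\varepsilon\ge2$ be an integer. In this subsection the weights may differ from link to link, and we assume $v_l\le P/\varepsilon$ for all $l$. Section V-C removes this assumption. Let $p_l$ be the budget of the user of link $l$, and put

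$$U=\sum_lw_l\ln(1+p_l/v_l),\qquad\kappa=1+L(1+1/\varepsilon),\qquad\gamma=\frac{\varepsilon}{3\kappa L}.$$

Activating a single link shows that $U\le LR^*$. Also $1+\operatorname{tr}\mathbf B\le\kappa$.

We use two grids for each link. The grid $\mathcal S_l$ consists of 0 and the numbers $p_l(1+\gamma)^{-i}$, $i\ge0$, that are at least $\gamma\min(p_l,v_l)$. The grid $\mathcal X_l$ consists of the numbers $v_l(1+\gamma)^i$, $i\ge0$, that are at most $2(\mathbf{Fp}+\mathbf v)_l$.

The LP variables are a probability distribution of $(x_l,s_l)$ on $\mathcal X_l\times\mathcal S_l$ for each link, and auxiliary numbers $z_{ljc}$:

$$\begin{array}{ll}\max&\sum_lw_l\,\mathbb E\ln(1+s_l/x_l)\\[2pt]\text{s.t.}&\sum_{l\text{ of user }n}\mathbb Es_l\le P^n,\\[2pt]&z_{ljc}\ge\mathbb E\min\{y_j,t\}-t\Pr(x_l>c),\\[2pt]&\sum_jC_{lj}z_{ljc}\le\mathbb E\big[x_l\,1_{\{x_l\le c\}}\big].\end{array}\tag{14}$$

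The constraints range over all $n,l,j$, all $c\in\{0\}\cup\mathcal X_l$ and all $t\in\{0\}\cup(\mathcal X_j+\mathcal S_j)$. The size of (14) is polynomial in the input length and $1/\varepsilon$.

*Lemma 4:* Assume (3) and $v_l\le P/\varepsilon$ for all $l$. Every feasible point of (14) satisfies (7), and the optimum of (14) is at least $(1-\varepsilon)R^*$.

*Proof:* The lower bound on $z_{ljc}$ is piecewise linear in $t$. Its breakpoints are among the listed values, and it does not increase beyond the last one. It therefore holds for all $t\ge0$. Given $\mathbf t$, let $c$ be the largest element of $\{0\}\cup\mathcal X_l$ not exceeding $(\mathbf{Ct})_l$. Then

$$\mathbb E\min\{x_l,(\mathbf{Ct})_l\}=\mathbb E\big[x_l1_{\{x_l\le c\}}\big]+(\mathbf{Ct})_l\Pr(x_l>c)\ge\sum_jC_{lj}\,\mathbb E\min\{y_j,t_j\},$$

which is (7).

For the second claim, round an optimal solution of (2) down to the grids $\mathcal S_l$, and call the result $\mathbf s$. No interference increases. A link whose power stays positive loses at most a fraction $\gamma$ of its rate. A link rounded to zero had rate at most

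$$(1+\gamma)\gamma\min(p_l/v_l,1)\le2\gamma\ln(1+p_l/v_l).$$

The total loss is thus at most $2\gamma U$.

Let $\mathbf x^0=\mathbf{Fs}+\mathbf v$. By (6) and Lemma 1(b), $\mathbf{Bx}^0\preceq\kappa\mathbf x^0$. Hence

$$\mathbf x^1\triangleq\mathbf x^0+2\gamma\mathbf{Bx}^0\preceq(1+2\gamma\kappa)\mathbf x^0\preceq2\mathbf x^0.$$

Round $\mathbf x^1$ down to the grids $\mathcal X_l$. This gives $\mathbf x=\mathbf x^1-\mathbf e$ with $\mathbf 0\preceq\mathbf e\preceq2\gamma\mathbf x^0$, and by (6)

$$(\mathbf I-\mathbf C)\mathbf x\succeq\mathbf{Cs}+2\gamma\mathbf x^0-\mathbf e+\mathbf{Ce}\succeq\mathbf{Cs}.$$

So the point masses at $(x_l,s_l)$ are feasible for (14), with $z_{ljc}=y_j$ if $c\ge x_l$ and $z_{ljc}=0$ otherwise. Replacing $\mathbf x^0$ by $\mathbf x$ costs at most $2\gamma\kappa U$. The two losses sum to at most $3\gamma\kappa U\le\varepsilon R^*$. ■

### C. Algorithm DSM-LP

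The two lemmas lead to the following procedure.

**Algorithm 1** DSM-LP

Step 1 For each link, multiply $v_l$, $w_l$ and row $l$ of $\mathbf F$ by $D_l=\min\{1,P/(\varepsilon v_l)\}$.

Step 2 Compute $\mathbf C$ for the new data and solve (14).

Step 3 Compute $\hat{\mathbf s}(\theta)$ from (8) and (9) for $\theta=(1+d)i/J$, $i=1,\dots,J$, with $J$ as in the proof below.

Step 4 Return the candidate with the largest weighted sum rate on the original channel.

*Theorem 3:* For the general model (1) under condition (3), there are deterministic polynomial time algorithms that find

(a) powers feasible for (2) with $R\ge R^*/5$;

(b) for any fixed $\tau\ge8$, powers within $\tau$ times each budget with $R\ge(1-2\tau^{-1/3})R^*$.

*Proof:* Step 1 preserves (3) by Lemma 1(c). If a link has signal to interference plus noise ratio $z$, the step changes its contribution from $w_l\ln(1+z)$ to $w_lD_l\ln(1+z/D_l)$. By concavity this is never an increase. If the powers are feasible and $D_l<1$, then $z/D_l\le\varepsilon$, so the contribution falls by at most a factor $1+\varepsilon$. It therefore suffices to analyze the new instance, which has $v_l\le P/\varepsilon$.

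Suppose that $\tau_0\le\tau$, where $\tau=1$ in case (a). By Lemmas 3 and 4, every $\hat{\mathbf s}(\theta)$ is within $\tau$ times the budgets. Moreover, the functions $g_l(\theta)=\beta\ln(\mu_l/\lambda_l)$ satisfy

$$0\le g_l(\theta)\le r_l(\hat{\mathbf s}(\theta))\le\tau\ln(1+p_l/v_l),$$

and the mean of $\sum_lw_lg_l(\theta)$ is at least $\frac\beta{1+d}(1-\varepsilon)R^*$.

Polynomially many thresholds suffice. For $z>1$, the equation $\mu_l=z\lambda_l$ means $f_{x_l/v_l}(\lambda_l)=f_{y_l/v_l}(z\lambda_l)$. On each of polynomially many intervals, the difference of the two sides has the form

$$a_0+a_1\lambda_l^{-1}+d\,(1-z^{\beta-1})\,\lambda_l^{\beta-1}.$$

The last coefficient is nonzero, so by Rolle's theorem there are at most two zeros per interval. Every set $\{\theta:g_l(\theta)>h\}$ with $h>0$ is therefore a union of at most $W$ intervals, where $W$ is polynomially bounded.

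Integrating over $h$ shows that the average of $g_l$ over the $J$ thresholds differs from its mean by at most $(W/J)\sup g_l$. With $J=\lceil\tau WL/\varepsilon\rceil$, the total weighted error is at most $\varepsilon U/L\le\varepsilon R^*$.

The logarithms in (14) and the roots in (8) are computed to polynomially many bits, and the powers are rounded down. The derivatives of $R$ have bounds of polynomial bit length, so this costs at most a further $\varepsilon R^*$. The algorithm thus attains a fraction $\beta/(1+d)-O(\varepsilon)$ of $R^*$.

For (a), take $\beta=1/2$ and $d=\sqrt2$. Then $b=\sqrt2$, $\tau_0=1$ and

$$\frac{\beta}{1+d}=\frac1{2+2\sqrt2}>0.207.$$

For (b), take $d=\tau^{-1/3}$ and $\beta=1-d$. Then

$$\tau_0=\frac{(1-d)(1+d^2)}{d^3(1+d)}\le\tau,\qquad\frac\beta{1+d}>1-2d.$$

In both cases a sufficiently small constant $\varepsilon$ completes the proof. ■

The algorithm also certifies its output, since $R^*$ is at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimum of (14). Together with Theorem 1, it determines the order of the extra power needed for near-optimality.

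*Corollary 1:* Fix $0<\varepsilon<1/2$ and consider asynchronous channels that satisfy (3). A rate of $(1-\varepsilon)R^*$ can be found in polynomial time with $30\log_{10}(2/\varepsilon)$ dB of extra power per user. Unless P = NP, this is impossible with any fixed amount below $10\log_{10}(1/\varepsilon-1)$ dB.

*Proof:* Apply Theorem 3(b) with $\tau=(2/\varepsilon)^3$. For the converse, $\tau<1/\varepsilon-1$ implies $\tau/(\tau+1)<1-\varepsilon$, so Theorem 1 applies. ■

## VI. Conclusion

The certificate of [1] gives global optimality for a pooled power budget. With per-user budgets, global optimization under the same certificate is NP-hard even on one tone, but a constant fraction of the optimum remains attainable. Unless P = NP, the best polynomial time fraction for asynchronous transmission lies between 1/5 and 1/2, and a relative loss $\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ dB of extra power. The exact constants remain open. The lower bounds use unequal weights and budgets and freely chosen crosstalk gains, so better guarantees may hold for specific cable models.

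## References

[1] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, M. Moonen. Optimality Certificate of Dynamic Spectrum Management in Multi-Carrier Interference Channels. In *IEEE Int. Symp. on Information Theory*, 2008.

[2] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, T. Bostoen. Optimal Multiuser Spectrum Balancing for Digital Subscriber Lines. *IEEE Trans. Comm.*, 54(5), 2006.

[3] W. Yu, R. Lui. Dual Methods for Nonconvex Spectrum Optimization of Multicarrier Systems. *IEEE Trans. Comm.*, 54(7), 2006.

[4] Z.-Q. Luo, S. Zhang. Dynamic Spectrum Management: Complexity and Duality. *IEEE J. Sel. Topics Signal Process.*, 2(1), 2008.

[5] Y. Bi, A. Tang. Refined Shapley-Folkman Lemma and Its Application in Duality Gap Estimation. arXiv:1610.05416, 2016.

[6] Y.-F. Liu. Dynamic Spectrum Management: A Complete Complexity Characterization. arXiv:1510.05860, 2015.

[7] L. Zheng, C. W. Tan. Maximizing Sum Rates in Cognitive Radio Networks: Convex Relaxation and Global Optimization Algorithms. *IEEE J. Sel. Areas Comm.*, 32(3), 2014.

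[8] R. L. G. Cavalcante, T. Piotrowski, S. Stanczak. Cellular, Cell-less, and Everything in Between: A Unified Framework for Utility Region Analysis in Wireless Networks. arXiv:2507.23707, 2025.

[9] H. Kuroda, R. L. G. Cavalcante. Sum-Rate Maximization via Convex Optimization Using Subgradient Projections Onto Nonlinear Spectral Radius Constraint Sets. arXiv:2602.21592, 2026.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof Verification and the Hardness of Approximation Problems. *J. ACM*, 45(3), 1998.

[11] R. Raz. A Parallel Repetition Theorem. *SIAM J. Comput.*, 27(3), 1998.

[12] I. Dinur, S. Safra. On the Hardness of Approximating Label-Cover. *Inform. Process. Lett.*, 89(5), 2004.

[13] D. Dentcheva, A. Ruszczyński. Optimization with Stochastic Dominance Constraints. *SIAM J. Optim.*, 14(2), 2003.

[14] J. Kleinberg, É. Tardos. Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields. *J. ACM*, 49(5), 2002.

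[15] R. A. Willoughby. The Inverse M-Matrix Problem. *Linear Algebra Appl.*, 18, 1977.

[16] P. Alimonti, V. Kann. Some APX-Completeness Results for Cubic Graphs. *Theoret. Comput. Sci.*, 237, 2000.
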